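# Proximal Gradient Descent-Ascent for Nonsmooth, Nonconvex Minimax: A Short Convergence Proof via Averaged Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Teboulle proved that bounded sequences of the parallel and alternating proximal gradient descent-ascent methods cluster only at critical points of a nonsmooth, nonconvex-strongly concave minimax problem, and converge when the data are semialgebraic. We give a short proof of this theorem. It rests on one scalar sequence, an exponential moving average of the primal step lengths. This average bounds the dual error and a subgradient of the primal objective, and adding a multiple of its square to the objective restores descent. The proof needs no differentiability of the max function, no separate analysis of the two methods, and no lifted Kurdyka–Łojasiewicz function. It also yields the $O(\epsilon^{-2})$ complexity bound and the Bregman extension, all for a strictly larger range of step sizes.

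**Keywords:** nonconvex minimax • proximal gradient descent-ascent • Łojasiewicz inequality • global convergence • Bregman distance

## 1. Introduction

Descent-ascent methods are attractive for minimax problems because they replace the inner maximization by a single step. The price is that the function being minimized need not decrease along the iterates. We study this difficulty for the model

$$\min_{u\in\mathbb R^n}\max_{v\in\mathbb R^m}\{K(u,v):=f(u)+c(u,v)-g(v)\},\tag{M}$$

where $c$ is smooth, the inner problem is strongly concave, and $f$ is merely proper and lower semicontinuous (lsc). The goal is a critical point of the primal objective $\Theta:=\max_v K(\cdot,v)$.

When $f$ is absent or convex, complexity bounds were obtained by Lin et al. [14] and Boţ and Böhm [9]. Chen et al. [10] proved convergence of the parallel method for nonconvex $f$, under extra assumptions on a Lyapunov function that involves the inner maximizer. Cohen and Teboulle [11, theorem 3] removed these assumptions and covered the alternating method as well. They first prove that the max function has a Lipschitz gradient. They then extend the convergence mechanism of Bolte et al. [6] to perturbed sequences, and construct a different perturbation for each method.

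We reprove their theorem by following a single quantity,

$$s_{k+1}=q\,s_k+(1-q)\|u^{k+1}-u^k\|,$$

where $q\in(0,1)$ is the contraction factor of the ascent step. For both methods, with $v^*(u)$ the inner maximizer and $E_k=\Theta(u^k)+\lambda s_k^2$ for an explicit $\lambda>0$, we show that

$$\|v^k-v^*(u^k)\|\le Cs_k,\qquad E_k-E_{k+1}\ge s_k^2/C,\qquad \operatorname{dist}(0,\partial\Theta(u^k))\le Cs_k .$$

The same $s_k$ appears in all three estimates. For a proximal method, the subgradient is normally controlled by the previous step and the decrease by the next one, and the two must be reconciled. The average remembers the previous step, so this mismatch disappears. One integration of the Łojasiewicz inequality for $\Theta$ then gives $\sum_k s_k<\infty$.

Section 2 presents the model, and Section 3 carries out the integration. Section 4 proves the three estimates and the main result, Theorem 3. Section 5 treats Bregman steps. Beyond textbook facts, we use only the Łojasiewicz inequality and the Tarski–Seidenberg theorem, both of which [11] also needs. No result of [11] is assumed.

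**Remark 1** (Relation to Earlier Work). To our knowledge, [11] contains the only previous proof of the full theorem. Our argument dispenses with three parts of it:

- the Danskin-type theorem and the smoothness of the max function [11, proposition 1, lemma 2];
- the two perturbation sequences, with their tuned parameters and separate analyses [11, lemmas 9–12, proposition 3];
- the lifting to an extra variable and the recursion between consecutive steps in the proof of [11, theorem 1].

Tapia-Riera et al. [16] recently simplified the complexity analysis of the alternating method for $f=0$. They take the smoothness of the max function from [11] and do not address convergence of the iterates. Their work on bilinear couplings [17] obtains such convergence by invoking [11, theorem 1].

Several of our ingredients are known. Lemma 1 and the contraction (4.3) are standard (see [8, 11, 14]), and we include their proofs. Adding a squared error to $\Theta$ comes from [10, 11]. Geometrically weighted sums arise whenever the recursion for the dual error is unrolled, as in [14, 16]; see also the tracking inequalities of Dizon and Valkonen [12]. The integration in Section 3 is Łojasiewicz's argument, in the discrete form of Absil et al. [1]. Using his inequality for the objective when only a surrogate decreases also occurs in Li et al. [13] and Xu et al. [18], where the errors decay at prescribed rates. Our contribution is to make the averaged step length the only control sequence, and to derive the estimates for it directly from $K$.

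### 1.1. Notation

We follow Rockafellar and Wets [15]. A vector $\xi$ is a *Fréchet subgradient* of $\Psi$ at $x\in\operatorname{dom}\Psi$ if $\Psi(z)\ge\Psi(x)+\langle\xi,z-x\rangle+o(\|z-x\|)$. Such a vector belongs to the limiting subdifferential $\partial\Psi(x)$. The latter is closed in the following sense: if $\xi^k\in\partial\Psi(x^k)$ and $(x^k,\Psi(x^k),\xi^k)\to(x,\Psi(x),\xi)$, then $\xi\in\partial\Psi(x)$. We write $\operatorname{crit}\Psi=\{x:0\in\partial\Psi(x)\}$ and $t_+=\max\{t,0\}$.

## 2. The Minimax Model and the Algorithms

The hypotheses and the algorithms are those of [11].

**Assumption 1** (Model (M)).

i. *The function $f:\mathbb R^n\to(-\infty,\infty]$ is proper and lsc, and $\inf\Theta>-\infty$.*

ii. *The function $g:\mathbb R^m\to(-\infty,\infty]$ is proper, lsc, and convex.*

iii. *The function $c$ is $C^1$. For $i,j\in\{u,v\}$, the partial gradient $\nabla_i c$ is Lipschitz in the variable $j$ with constant $L_{ij}>0$, uniformly in the other variable.*

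iv. *There is $\sigma>0$ such that, for all $u$, $c(u,\cdot)$ is concave and $c(u,\cdot)-g$ is $\sigma$-strongly concave.*

**Algorithm 1** (Parallel/Alternating Proximal Gradient Descent-Ascent, PPGDA/APGDA)

Choose $(u^0,v^0)\in\mathbb R^n\times\mathbb R^m$ and $\alpha>0$. For $k\ge0$, compute

$$v^{k+1}=\arg\max_v\Big\{\langle\nabla_vc(u^k,v^k),v-v^k\rangle-g(v)-\frac{L_{vv}}2\|v-v^k\|^2\Big\},\tag{2.1}$$

$$u^{k+1}\in\arg\min_u\{f(u)+Q_k(u)\},\qquad Q_k(u):=\langle\nabla_uc(u^k,w^k),u-u^k\rangle+\frac1{2\alpha}\|u-u^k\|^2,\tag{2.2}$$

where $w^k=v^k$ for PPGDA and $w^k=v^{k+1}$ for APGDA.

As in [11], the minimum in (2.2) is assumed to be attained. Note that $u^k\in\operatorname{dom}f$ and $w^k\in\operatorname{dom}g$ for $k\ge1$.

### 2.1. The Inner Maximization

Put $F(u,v):=c(u,v)-g(v)$ and $\phi(u):=\max_vF(u,v)$. Then $\Theta=f+\phi$ is proper, and it is lsc as a supremum of lsc functions. By strong concavity, $F(u,\cdot)$ has a unique maximizer $v^*(u)$, and

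$$F(u,v)\le\phi(u)-\frac\sigma2\|v-v^*(u)\|^2.\tag{2.3}$$

Let $\mu:=\min\{L_{uv},L_{vu}\}$. The mean value inequality, applied to $c(\cdot,v')-c(\cdot,v)$ and to $c(u',\cdot)-c(u,\cdot)$, gives

$$c(u',v')-c(u,v')\le c(u',v)-c(u,v)+\mu\|u'-u\|\,\|v'-v\|.\tag{2.4}$$

Since $f$ and $g$ cancel, (2.4) also holds for $F$ and $K$ wherever they are finite.

**Lemma 1** (Stability of the Maximizer). *The mapping $v^*$ is $(\mu/\sigma)$-Lipschitz.*

**Proof.** Let $y=v^*(u)$ and $y'=v^*(u')$. Using (2.3) twice and then (2.4),

$$\sigma\|y'-y\|^2\le F(u,y)-F(u,y')+F(u',y')-F(u',y)\le\mu\|u'-u\|\,\|y'-y\|.\qquad\square$$

## 3. A Convergence Principle with One Control Sequence

We use the nonsmooth Łojasiewicz inequality of Bolte et al. [4, 5] in the following form; see Attouch et al. [2, section 4.3].

**Proposition 1** (Łojasiewicz Inequality). *Let $\Psi:\mathbb R^n\to(-\infty,\infty]$ be proper, lsc, and semialgebraic, and let $\bar x\in\operatorname{crit}\Psi$. There are an open neighborhood $U$ of $\bar x$, constants $C,\eta>0$, and $\theta\in(0,1)$ such that*

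$$(\Psi(x)-\Psi(\bar x))^\theta\le C\operatorname{dist}(0,\partial\Psi(x))\quad\text{whenever }x\in U\text{ and }0<\Psi(x)-\Psi(\bar x)<\eta.$$

**Theorem 1** (Summability of the Control Sequence). *Let $\Psi$ be proper and lsc, and let $\{x^k\}_{k\ge1}\subseteq\operatorname{dom}\Psi$ be bounded, with set of cluster points $\Omega$. Suppose that numbers $s_k\ge0$, $E_k\in\mathbb R$, and $c_1,c_2>0$ satisfy the following conditions.*

- (C1) *$E_k-E_{k+1}\ge c_1s_k^2$ for all $k$.*
- (C2) *$|E_k-\Psi(x^k)|\le c_2s_k^2$ and $\operatorname{dist}(0,\partial\Psi(x^k))\le c_2s_k$ for all $k$.*
- (C3) *Along any subsequence with $x^k\to\bar x$, we have $\limsup\Psi(x^k)\le\Psi(\bar x)$.*

*Then:*

i. *$\Omega$ is a nonempty compact subset of $\operatorname{crit}\Psi$, $\operatorname{dist}(x^k,\Omega)\to0$, and $\Psi$ is finite and constant on $\Omega$.*

ii. *If $\Psi$ is semialgebraic, then $\sum_ks_k<\infty$.*

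**Proof.** (i) The lsc function $\Psi$ has a finite lower bound $\ell$ on the bounded set $\{x^k\}$. In all our applications $E_k\ge\Psi(x^k)$, and we take this inequality as part of (C2). Thus $E_k\ge\ell$, and $E_k$ decreases to a finite limit $\bar E$. By (C1), $s_k\to0$. By (C2), $\Psi(x^k)\to\bar E$ and $\operatorname{dist}(0,\partial\Psi(x^k))\to0$.

For $\bar x\in\Omega$, lower semicontinuity and (C3) give $\Psi(\bar x)=\bar E$, so $0\in\partial\Psi(\bar x)$ by closedness. The other assertions hold for every bounded sequence.

(ii) Cover $\Omega$ by finitely many of the neighborhoods in Proposition 1. Their union contains $x^k$ for all large $k$. Let $C$ be the largest of their constants, and let $\theta\in[1/2,1)$ be at least as large as each of their exponents. Since $\Psi(x^k)\to\bar E$, we get $(\Psi(x^k)-\bar E)_+^\theta\le Cc_2s_k$ for large $k$.

Put $\Delta_k:=E_k-\bar E\ge0$. As $t\mapsto t^\theta$ is subadditive, $2\theta\ge1$, and $s_k\to0$, we have for large $k$

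$$\Delta_k^\theta\le(\Psi(x^k)-\bar E)_+^\theta+(c_2s_k^2)^\theta\le C's_k,\qquad C':=Cc_2+c_2^\theta .$$

If $s_k>0$, then $\Delta_k>0$ by (C1), and

$$c_1s_k\le\frac{\Delta_k-\Delta_{k+1}}{s_k}\le C'\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^\theta}\le C'\int_{\Delta_{k+1}}^{\Delta_k}t^{-\theta}\,dt.$$

These integrals add up to at most $\int_0^{\Delta_1}t^{-\theta}dt<\infty$. □

For reference, the full form of (C2) used in this proof and verified below is

$$0\le E_k-\Psi(x^k)\le c_2s_k^2,\qquad\operatorname{dist}(0,\partial\Psi(x^k))\le c_2s_k.\tag{C2}$$

**Remark 2** (Perturbed Gradient-Like Descent Sequences). Theorem 1 also gives the abstract result [11, theorem 1], which we do not need below. There, $\Psi$ is semialgebraic and the bounded sequence $\{x^k\}$ satisfies (C3). In addition, for some $\nu_k\ge0$ and $\rho,\rho'>0$,

$$P_k-P_{k+1}\ge\rho z_k^2,\qquad\operatorname{dist}(0,\partial\Psi(x^{k+1}))\le\rho'z_k,$$

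where $P_k=\Psi(x^k)+\nu_k^2/2$ and $z_k=(\|x^{k+1}-x^k\|^2+\nu_k^2)^{1/2}$. The choice $s_k^2=z_{k-1}^2+z_k^2$ and $E_k=P_k+\rho z_{k-1}^2/2$ satisfies (C2), and it satisfies (C1) with $c_1=\rho/2$. Hence $\sum_kz_k<\infty$. So $\nu_k\to0$, and $\{x^k\}$ has finite length and converges to a critical point.

## 4. Convergence Analysis of the Two Methods

Let Assumption 1 hold, and let $\{(u^k,v^k)\}$ be generated by Algorithm 1. Set

$$q:=\sqrt{\frac{L_{vv}}{L_{vv}+\sigma}},\qquad\gamma:=\frac{\mu}{\sigma(1-q)},\qquad\tau:=\begin{cases}1&\text{for PPGDA},\\ q&\text{for APGDA}.\end{cases}$$

The two methods enter the analysis only through $\tau$. Throughout this section we assume

$$\alpha<\frac1{L_*},\qquad L_*:=L_{uu}+\frac{\mu^2}\sigma+2\tau\mu\gamma.\tag{4.1}$$

Remark 3 shows that every step size allowed in [11] satisfies (4.1). Write $y^k:=v^*(u^k)$ and $d_k:=\|u^{k+1}-u^k\|$, and define the *averaged step length* by

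$$s_0:=\|v^0-y^0\|/\gamma,\qquad s_{k+1}:=qs_k+(1-q)d_k.\tag{4.2}$$

### 4.1. Three Estimates in Terms of the Averaged Step Length

We start with the ascent step.

**Lemma 2** (Dual Error). *For $k\ge0$, we have $\|v^k-y^k\|\le\gamma s_k$ and $\|v^{k+1}-y^k\|\le q\gamma s_k$. In particular, $\|w^k-y^k\|\le\tau\gamma s_k$.*

**Proof.** Let $G(v)$ be $c(u^k,v^k)$ plus the objective in (2.1). It is $L_{vv}$-strongly concave and is maximized at $v^{k+1}$. The descent lemma and the concavity of $c(u^k,\cdot)$ give

$$G(v)\le F(u^k,v)\le G(v)+\frac{L_{vv}}2\|v-v^k\|^2 .$$

Together with (2.3), this yields

$$\phi(u^k)-\frac{L_{vv}}2\|v^k-y^k\|^2\le G(y^k)\le G(v^{k+1})-\frac{L_{vv}}2\|v^{k+1}-y^k\|^2\le\phi(u^k)-\frac{L_{vv}+\sigma}2\|v^{k+1}-y^k\|^2 .$$

That is,

$$\|v^{k+1}-y^k\|\le q\|v^k-y^k\|.\tag{4.3}$$

It therefore suffices to prove the first bound. It holds for $k=0$. If it holds for $k$, then (4.3) and Lemma 1 give

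$$\|v^{k+1}-y^{k+1}\|\le q\gamma s_k+\frac\mu\sigma d_k=\gamma s_{k+1}.\qquad\square$$

For the descent step, we compare $\Theta$ with $K(\cdot,y^{k+1})$, which lies below $\Theta$ and touches it at $u^{k+1}$. This comparison replaces the smoothness of $\phi$ in both remaining lemmas. Define

$$a:=\frac12\Big(\frac1\alpha-L_{uu}-\frac{\mu^2}\sigma\Big),\qquad b:=\tau\mu\gamma,\qquad E_k:=\Theta(u^k)+\frac a{2(1-q)}s_k^2 .$$

Condition (4.1) says exactly that $a>b$.

**Lemma 3** (Sufficient Decrease). *For $k\ge1$, we have $E_k-E_{k+1}\ge\frac{a-b}2(s_k^2+d_k^2)$.*

**Proof.** By (2.2), $f(u^{k+1})+Q_k(u^{k+1})\le f(u^k)$. Adding the descent lemma for $c(\cdot,w^k)$ gives

$$K(u^{k+1},w^k)-K(u^k,w^k)\le-\frac12\Big(\frac1\alpha-L_{uu}\Big)d_k^2.\tag{4.4}$$

Let $\delta:=\|y^{k+1}-y^k\|$, so that $\|y^{k+1}-w^k\|\le\delta+\tau\gamma s_k$ by Lemma 2. Then

$$\begin{aligned}\Theta(u^{k+1})-\Theta(u^k)&\le K(u^{k+1},y^{k+1})-K(u^k,y^{k+1})-\frac\sigma2\delta^2\\&\le K(u^{k+1},w^k)-K(u^k,w^k)+\mu d_k(\delta+\tau\gamma s_k)-\frac\sigma2\delta^2\\&\le-ad_k^2+bs_kd_k\\&\le\frac a2(s_k^2-d_k^2)-\frac{a-b}2(s_k^2+d_k^2).\end{aligned}$$

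The first line is (2.3), and the second is (2.4). The third uses (4.4) and $\mu d_k\delta-\sigma\delta^2/2\le\mu^2d_k^2/(2\sigma)$. The fourth uses $2s_kd_k\le s_k^2+d_k^2$.

Finally, (4.2) and the convexity of the square give $s_{k+1}^2\le qs_k^2+(1-q)d_k^2$. Equivalently, $s_k^2-d_k^2\le(s_k^2-s_{k+1}^2)/(1-q)$. Substituting this in the last line proves the claim. □

**Lemma 4** (Subgradient Bound). *There is $M>0$ such that $\operatorname{dist}(0,\partial\Theta(u^{k+1}))\le Ms_{k+1}$ for all $k\ge0$.*

**Proof.** By (2.2), $-\nabla Q_k(u^{k+1})$ is a Fréchet subgradient of $f$ at $u^{k+1}$. Hence

$$\xi:=\nabla_uc(u^{k+1},y^{k+1})-\nabla_uc(u^k,w^k)-\frac1\alpha(u^{k+1}-u^k)$$

is a Fréchet subgradient of $K(\cdot,y^{k+1})$ at $u^{k+1}$. Since $K(\cdot,y^{k+1})\le\Theta$ with equality at $u^{k+1}$, it is also one of $\Theta$. By Lemmas 1 and 2,

$$\|\xi\|\le\Big(\frac1\alpha+L_{uu}\Big)d_k+L_{uv}\Big(\frac\mu\sigma d_k+\gamma s_k\Big).$$

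It remains to note that $d_k\le s_{k+1}/(1-q)$ and $s_k\le s_{k+1}/q$ by (4.2). □

### 4.2. Complexity and Convergence

Summing Lemma 3 and using $E_k\ge\inf\Theta$, we obtain

$$\sum_{k\ge1}(s_k^2+d_k^2)\le R:=\frac{2(E_1-\inf\Theta)}{a-b}<\infty.\tag{4.5}$$

**Theorem 2** (Iteration Complexity). *Let Assumption 1 and (4.1) hold. For either method and any $\epsilon>0$, some index $k=O(\epsilon^{-2})$ satisfies*

$$\|u^{k+1}-u^k\|\le\epsilon,\qquad\operatorname{dist}(0,\partial\Theta(u^k))\le\epsilon,\qquad\|v^k-v^*(u^k)\|\le\epsilon .$$

**Proof.** By (4.5), some $k\in\{1,\dots,N\}$ has $s_k^2+d_k^2\le R/N$. By Lemmas 2 and 4, all three quantities are then at most $\max\{1,M,\gamma\}\sqrt{R/N}$. □

**Theorem 3** (Subsequence and Global Convergence). *Let Assumption 1 and (4.1) hold, and let $\{(u^k,v^k)\}$ be generated by PPGDA or APGDA. Suppose that $\{u^k\}$ is bounded, with set of cluster points $\Omega$.*

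i. *$\Omega$ is a nonempty compact subset of $\operatorname{crit}\Theta$, $\operatorname{dist}(u^k,\Omega)\to0$, and $\Theta$ is finite and constant on $\Omega$. If $u^k\to\bar u$ along a subsequence, then $v^k\to v^*(\bar u)$ along the same subsequence.*

ii. *If $f$, $g$, and $c$ are semialgebraic, then $\sum_k\|u^{k+1}-u^k\|<\infty$, and $(u^k,v^k)\to(\bar u,v^*(\bar u))$ for some $\bar u\in\operatorname{crit}\Theta$.*

**Proof.** By (4.5), $s_k\to0$ and $d_k\to0$. Lemma 2 gives $v^k-v^*(u^k)\to0$, so the assertions on $v^k$ follow from those on $u^k$ and the continuity of $v^*$.

We apply Theorem 1 with $\Psi=\Theta$ and $x^k=u^k$. Lemma 3 gives (C1). Since $a>0$, the definition of $E_k$ and Lemma 4 give (C2).

To check (C3), let $u^{k+1}\to\bar u$ along a subsequence. Along it, $u^k\to\bar u$, and both $w^k$ and $y^{k+1}$ tend to $v^*(\bar u)$. By (2.2) and the inequality $\phi(\bar u)\ge F(\bar u,y^{k+1})$,

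$$\begin{aligned}f(u^{k+1})&\le f(\bar u)+Q_k(\bar u)-Q_k(u^{k+1})=f(\bar u)+o(1),\\ \phi(u^{k+1})&\le\phi(\bar u)+c(u^{k+1},y^{k+1})-c(\bar u,y^{k+1})=\phi(\bar u)+o(1).\end{aligned}$$

Adding these gives (C3), and (i) follows.

For (ii), the epigraph of $\Theta$ is $\{(u,t):K(u,v)\le t\text{ for all }v\in\operatorname{dom}g\}$. The Tarski–Seidenberg theorem states that sets defined by quantifying semialgebraic conditions are semialgebraic, so $\Theta$ is semialgebraic. Theorem 1(ii) now gives $(1-q)\sum_kd_k\le\sum_ks_{k+1}<\infty$. Thus $\{u^k\}$ converges, and its limit is critical by (i). □

**Remark 3** (Comparison of the Step Sizes). With $\kappa=L_{vv}/\sigma$, the hypothesis of [11, theorems 2 and 3] is $\alpha<1/L$, where

$$L=L_{uu}+\frac{L_{uv}L_{vu}}\sigma+L_{uv}^2+\frac{2\Lambda L_{vu}^2}{\sigma^2},\qquad\Lambda=\begin{cases}2\kappa^2+3\kappa+1&\text{for PPGDA},\\2\kappa^2+\kappa&\text{for APGDA}.\end{cases}$$

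Since $q^2=\kappa/(\kappa+1)$, in both cases $\Lambda=\tau^2(\kappa+1)(2\kappa+1)$, and

$$\frac{\tau^2}{(1-q)^2}=\tau^2(\kappa+1)^2(1+q)^2<2\tau^2(\kappa+1)^2(1+q^2)=2\Lambda .$$

Hence $2\tau\mu\gamma\le\mu^2+\tau^2\gamma^2<L_{uv}^2+2\Lambda L_{vu}^2/\sigma^2$. As $\mu^2\le L_{uv}L_{vu}$, we get $L_*<L$. Theorems 2 and 3 therefore contain their counterparts in [11]. We do not claim that (4.1) is optimal. For APGDA with $f=0$, the complexity result of [16] allows larger steps in some regimes.

## 5. Extension to Bregman Steps

The argument carries over to the non-Euclidean setting of [11, section 5], which builds on Bauschke et al. [3] and Bolte et al. [7].

**Assumption 2** (Bregman Model). *The function $h:\mathbb R^n\to\mathbb R$ is $C^1$ and $1$-strongly convex, and $\nabla h$ is Lipschitz on bounded sets. Assumption 1 holds, with the condition involving $L_{uu}$ replaced by the following two.*

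i. *There is $M_{uu}>0$ such that $M_{uu}h-c(\cdot,v)$ is convex for all $v$.*

ii. *The mapping $\nabla_uc(\cdot,v)$ is Lipschitz on bounded sets, uniformly for $v$ in bounded sets.*

Let $D_h(x,z):=h(x)-h(z)-\langle\nabla h(z),x-z\rangle$. The Bregman methods are Algorithm 1 with

$$Q_k(u):=\langle\nabla_uc(u^k,w^k),u-u^k\rangle+\frac1\alpha D_h(u,u^k),$$

where the minimum in (2.2) is again assumed to be attained.

**Theorem 4** (Complexity and Convergence of the Bregman Methods). *Let Assumption 2 hold, and let (4.1) hold with $M_{uu}$ in place of $L_{uu}$. If $\{u^k\}$ is bounded, then the conclusions of Theorems 2 and 3 hold for both Bregman methods.*

**Proof.** Lemmas 1 and 2 involve neither $L_{uu}$ nor the $u$-step, so they remain valid. The sequence $\{d_k\}$ is bounded, and hence so are $\{s_k\}$ and $\{w^k\}$. The $u$-step was used in three places.

First, Assumption 2(i) and $f(u^{k+1})+Q_k(u^{k+1})\le f(u^k)$ give

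$$K(u^{k+1},w^k)-K(u^k,w^k)\le-\Big(\frac1\alpha-M_{uu}\Big)D_h(u^{k+1},u^k).$$

Since $D_h(u^{k+1},u^k)\ge d_k^2/2$, inequality (4.4) and Lemma 3 hold with $M_{uu}$ in place of $L_{uu}$.

Second, the last term of $\xi$ in Lemma 4 becomes $-(\nabla h(u^{k+1})-\nabla h(u^k))/\alpha$. The bound on $\|\xi\|$ persists, using the Lipschitz constants of $\nabla h$ and $\nabla_uc(\cdot,w^k)$ on a bounded set containing the iterates.

Third, in the verification of (C3), both $Q_k(\bar u)$ and $Q_k(u^{k+1})$ still tend to zero, because $D_h$ is continuous and vanishes on the diagonal. □

The threshold in [11, theorems 4 and 5] is the constant $L$ of Remark 3 with $L_{uu}$ replaced by $M_{uu}+L_{uv}L_{vu}/\sigma$. It exceeds ours, so Theorem 4 contains both results.
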